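\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

\title{Sample complexity of learning fermionic Gaussian states\\ with blocks of any size and with few adaptive rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With joint measurements on at most $k$ copies at a time, an arbitrary fermionic Gaussian state on $m$ modes is learned to trace distance $\eps$ from $\Theta(m^3/(\eps^2\min\{\sqrt k,m\}))$ copies. We prove the upper bound. Its case $k=1$ is the main theorem of arXiv:2611.13428, whose count $O(m^3/\eps^2)$ was also the best known for blocks of up to $m^2$ copies. For states at distance at least $c$ from the pure boundary we prove matching upper and lower bounds $\Theta(m^3/(\eps^2\min\{k,m,\sqrt{k(1+cm)}\}))$, uniformly in $0\le c\le\frac14$, which answers Question~10.1 of that paper. We also determine the rate in purified distance; single copies reach this stronger guarantee from $O(m^3/\eps^2)$ copies. Finally, we show that the single-copy rate requires adaptivity. With $R$ rounds the trace-distance rate is $m^3/\eps^2+m^2(m/\eps)^{2^R/(2^R-1)}$, up to a factor polynomial in $R$. Nonadaptive protocols thus need $\Theta(m^4/\eps^2)$ copies, and at fixed accuracy $(1+o(1))\log_2\log_2m$ rounds are necessary and sufficient for $O(m^3)$. The lower bounds hold for $\eps$ below an absolute constant.
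\end{abstract}

\section{Introduction}\label{sec:intro}

What is a memory for $k$ copies worth when the task is to learn a state of free fermions? The two extremes are understood. One measurement on all copies learns an $m$-mode fermionic Gaussian state to trace distance $\eps$ from $\Theta(m^2/\eps^2)$ copies \cite{WW25,CFGLMWW26}. Measuring the copies separately requires $\Omega(m^3/\eps^2)$ \cite{Rub26a}. The main theorem of Rubin \cite[Thm.~5.1]{Rub26c} attains this count on all mixed states with an adaptive protocol, improving on the $\tilde O(m^4/\eps^2)$ of \cite{BMEL25}.

Between the extremes, the rate was known on two subclasses, and they behave differently. At a fixed distance from the pure boundary, blocks of $k$ copies save a factor $\min\{k,m\}$ \cite[Thm.~6.1]{Rub26c}. On number-conserving states with $O(1)$ particles they save only $\min\{\sqrt k,m\}$ \cite{Rub26b}, as for unstructured states \cite{CLL24,PSW26,KLMR26,NZ26}. A general state has pairing terms and occupations on many scales, in an unknown frame. For such states no saving was known until the block could hold the whole collective protocol.

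Theorem~\ref{thm:main} determines the saving for every block size and every distance $c$ from the boundary, including $c=0$. It is given by one function,
\begin{equation}\label{eq:gain}
g_k(\nu):=\min\big\{k,\ m,\ \sqrt{1+k\nu}\big\},
\end{equation}
evaluated at $\nu=1+cm$ for trace distance and at $\nu=\eps^2+cm$ for purified distance. Here $\nu$ is the order of the mean number of particles in the hardest states of the class.

The protocol of \cite{Rub26c} uses about $\log_2\log_2m$ rounds of measurements, and \cite{Rub26a} asked whether adaptivity affects the rate. For unstructured states in trace distance it does not \cite{CHLLS23}. Theorem~\ref{thm:rounds} shows that for fermionic Gaussian states it is worth a full factor $m$, and gives the price of each missing round. Table~\ref{tab:main} lists the results.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}\setlength{\tabcolsep}{4pt}
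\caption{Copies needed for error $\eps$ with probability $2/3$. The error is the trace distance, except in the third row. The lower bound in the first row is from \cite{Rub26b}; all other entries of the last column are proved here.}
\label{tab:main}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
class & measurements & previous upper bound & rate\\
\midrule
all states & blocks of $k$ & $m^3/\eps^2$ \cite{Rub26c} & $\Theta\big(m^3/(\eps^2\min\{\sqrt k,m\})\big)$\\
gap $c\le\frac14$ & blocks of $k$ & $m^3/(\eps^2\max\{1,c\min\{k,m\}\})$ \cite{Rub26c} & $\Theta\big(m^3/(\eps^2g_k(1+cm))\big)$\\
all, purified distance & blocks of $k$ & $m^3/\eps^4$, via \cite{Rub26c} & $\Theta\big(m^3/(\eps^2g_k(\eps^2))\big)$\\
all states & one copy, one round & $\tilde O(m^4/\eps^2)$ \cite{BMEL25} & $\Theta(m^4/\eps^2)$\\
all states & one copy, $R$ rounds & $m^3/\eps^2$ at $R\approx\log_2\log_2m$ \cite{Rub26c} & Theorem~\ref{thm:rounds}\\
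\bottomrule
\end{tabular}
\end{table}

The proofs have three new ingredients. The first is a short global bound on the trace distance in terms of regularised square roots of the two-point matrices (Lemma~\ref{lem:cont}). It replaces the perturbative analysis of \cite{Rub26c}. The second is the \emph{band-pair measurement}, which reads all occupation scales at once. Its risk is affine in the error of the previous estimate (Proposition~\ref{prop:round}), so the whole protocol can be analysed with second moments. The third is an integration by parts that bounds the Fisher information of a round by that of the earlier rounds (Lemma~\ref{lem:rec}).

Several other ideas are borrowed. Unbiased estimators whose noise is governed by the number of rows of a Young diagram come from Pelecanos, Spilecki, Tang and Wright \cite{PSW26,PSTW26}, and a Gaussian version from Nayak and Zhou \cite{NZ26}. Lemma~\ref{lem:het} carries them over to Fock space. Sorting an estimated spectrum into bands follows \cite{CHLLS23,Rub26c}, and the doubly exponential schedule of scales follows \cite{Rub26c}. The bound on the Fisher information of a block adapts the argument of Keskin, Luo, Majid and Radzihovsky \cite{KLMR26}, which builds on \cite{CLL24}. A square-root recursion for Fisher information across rounds was used by Chen, Gong, Ye and Zhang \cite{CGYZ26} for Gaussian measurements of one squeezed bosonic mode.

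Section~\ref{sec:bg} sets the notation. Section~\ref{sec:meas} describes the metric and one round of measurement, and Sections~\ref{sec:main} and~\ref{sec:rounds} state the two theorems. Sections~\ref{sec:disc} and~\ref{sec:open} discuss their scope. The longer proofs are in Appendices~\ref{app:meas}--\ref{app:rounds}.

\section{Background}\label{sec:bg}

We write $\Tr$ for traces on Fock space and $\tr$ for traces of one-particle matrices. Throughout, $d:=2m$, scalars stand for multiples of the identity, and $C$ is an absolute constant whose value may change.

\subsection{Fermionic Gaussian states}

\paragraph{The two-point matrix.} Let $c_1,\dots,c_d$ be Majorana operators, $\{c_a,c_b\}=2\delta_{ab}$. A state $\rho$ has the matrix $G_{ab}:=\frac12\Tr(\rho\,c_bc_a)$. Thus $G=\frac12(I+i\Gamma)$, where $\Gamma$ is the real antisymmetric covariance matrix. Call a Hermitian $G$ \emph{admissible} if $G\succeq0$ and $G+\bar G=I$. Each admissible $G$ belongs to exactly one Gaussian state $\rho_G$. This state is a combination of even Majorana monomials, and by Wick's theorem the coefficient of a monomial of degree $2j$ is homogeneous of degree $j$ in $\Gamma$ \cite{Bra05}. For $0\le c<1$, the class $\mathcal G_c$ is defined by $\|\Gamma\|_\op\le1-c$, equivalently $G\succeq c/2$. The class $\mathcal G_0$ contains all Gaussian states.

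\paragraph{Passive states.} For fermionic modes $b_1,\dots,b_s$, the \emph{occupation matrix} is $Q_{ij}:=\langle b_j^\dagger b_i\rangle$. It satisfies $0\preceq Q\preceq I$. The operator $\pi(H):=\sum H_{ij}b_i^\dagger b_j$ has mean $\tr(QH)$. A Gaussian state with all $\langle b_ib_j\rangle=0$ is \emph{passive} and is written $\omega_Q$. In an eigenbasis of $Q$ its modes are occupied independently. For $Q\prec I$,
\[
\omega_Q=\Lambda(X)/\det(I+X),\qquad X:=Q(I-Q)^{-1},\qquad\Lambda(X):=\textstyle\bigoplus_n\Lambda^n(X),
\]
and $X$ is called the \emph{fugacity matrix}. Vacuum ancillas and beam splitters implement $Q\mapsto VQV^\dagger$ for any isometry $V$, and discarding modes compresses $Q$. Both operations preserve Gaussian states and passive states. By Wick's theorem,
\begin{equation}\label{eq:wick}
\Var\pi(H)=\tr\big(QH(I-Q)H\big)\ \text{ in }\omega_Q,\qquad\Var\pi(H)\le2\tr(QH^2)\ \text{ in every Gaussian state.}
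\end{equation}
For the inequality take $H=\operatorname{diag}(h_i)$. The variance is $\sum_ih_i^2Q_{ii}+\sum_{i,j}h_ih_j(|\langle b_ib_j\rangle|^2-|Q_{ij}|^2)$. The two-point matrix of $(b,b^\dagger)$ dominates its square, so $\sum_j(|\langle b_ib_j\rangle|^2+|Q_{ij}|^2)\le Q_{ii}$. Now use $2|h_ih_j|\le h_i^2+h_j^2$.

\paragraph{Doubling.} The following device goes back to Araki \cite{Ara70}. On $\rho_G\otimes\rho_{G'}$, with Majoranas $c_a$ and $c'_a$, the operators $b_a:=(c_a+ic'_a)/2$ are $d$ fermionic modes, and
\begin{equation}\label{eq:double}
Q=\tfrac12(G+G'),\qquad\langle b_bb_a\rangle=\tfrac12(G-G')_{ab}.
\end{equation}
In particular $\rho_G^{\otimes2}$ is the passive state $\omega_G$ on $d$ modes.

\subsection{Quantum estimation: models and metrics}

The trace distance is $T(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$. The purified distance is $P:=\sqrt{1-F}$, with $F:=\|\sqrt\rho\sqrt\sigma\|_1^2$. Both are metrics that contract under channels, and $T\le P\le\sqrt{2T}$. To \emph{learn} a class means to reach the stated error with probability at least $2/3$ on each of its states, never using more than the stated number of copies.

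A \emph{$k$-copy protocol} applies arbitrary POVMs, with ancillas, to blocks of at most $k$ fresh copies. It may choose them adaptively, and it keeps only classical data between blocks. A single-copy protocol has \emph{$R$ rounds} if its measurements come in $R$ batches, each chosen from a random seed and the outcomes of earlier batches. One round means nonadaptive.

In lower bounds we absorb ancillas into the POVM and describe it by its density $M_x$ with respect to its trace measure. The likelihood $\mathcal L$ of a transcript is then a product over blocks. The scores of the blocks have conditional mean zero, so their mean squared norms add \cite[Lemma~4.6]{NZ26}.

We use two matrix facts. If $A,B$ are Hermitian with eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, and $f,h$ are real functions, then
\begin{equation}\label{eq:transfer}
\|f(A)-h(B)\|_F^2=\sum_{i,j}|f(a_i)-h(b_j)|^2\,|\langle u_i,v_j\rangle|^2 .
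\end{equation}
So scalar inequalities carry over to such Frobenius distances. For $A,B\succeq0$, the Powers--St{\o}rmer inequality \cite[Lemma~4.1]{PS70} states that $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_1$.

\subsection{Representation theory for blocks of copies}

Let $V^s_\lambda$ be the irreducible representation of $U(s)$ with Young diagram $\lambda$. Write $|\lambda|$ for the number of boxes, $\ell(\lambda)$ for the number of rows, $\lambda'$ for the transpose, and $\|\lambda\|^2:=\sum\lambda_i^2$. The two Howe dualities \cite{How95} are
\begin{equation}\label{eq:howe}
\Lambda(\C^s\otimes\C^t)=\bigoplus_{\ell(\lambda)\le s,\ \lambda_1\le t}V^s_\lambda\otimes V^t_{\lambda'},\qquad
\mathrm{Sym}(\C^s\otimes\C^l)=\bigoplus_{\ell(\lambda)\le\min\{s,l\}}V^s_\lambda\otimes V^l_\lambda .
\end{equation}
The first space is the Fock space of $t$ copies of $s$ modes. On it, $\pi(H)$ denotes the sum over the copies, and it generates the action of $U(s)$. We treat $\lambda$ and $\ell=\ell(\lambda)$ as observables; $|\lambda|$ is the total particle number. In the state $\omega_Q^{\otimes t}$ with fugacities $x_i$,
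\begin{equation}\label{eq:schur}
\Pr[\lambda]=s_\lambda(x)\,s_{\lambda'}(1^t)\Big/\prod_i(1+x_i)^t,
\end{equation}
where $s_\lambda$ is the Schur polynomial. Every weight of $V^s_\lambda$ has Euclidean norm at most $\|\lambda\|$. For an orthonormal basis $(H_\alpha)$ of the Hermitian matrices, the Casimir operator is
\begin{equation}\label{eq:casimir}
\sum_\alpha\pi(H_\alpha)^2=\sum_i\lambda_i(\lambda_i+s+1-2i)=\|\lambda\|^2+s|\lambda|-\|\lambda'\|^2 .
\end{equation}
We also use $\sum_\alpha\tr(AH_\alpha BH_\alpha)=\tr A\,\tr B$.

\section{The square-root metric and the band-pair measurement}\label{sec:meas}

\subsection{The metric}

For admissible $G,G'$ and $\mu\ge0$ put
\[
\Delta_\mu(G,G'):=\big\|\sqrt{G+\mu}-\sqrt{G'+\mu}\big\|_F^2 .
\]
By \eqref{eq:transfer},
\begin{equation}\label{eq:Delta}
\Delta_\mu\le\Delta_0\le d,\qquad\Delta_0\le2\Delta_\mu+2d\mu .
\end{equation}

\begin{lemma}[Continuity]\label{lem:cont}
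For all admissible $G,G'$ and all $\mu\ge0$,
\[
P(\rho_G,\rho_{G'})\le\sqrt{2\Delta_0(G,G')},\qquad T(\rho_G,\rho_{G'})\le e^{d\mu}\sqrt{2\Delta_\mu(G,G')} .
\]
\end{lemma}

The first bound is a quantitative form of the argument of \cite{PS70,Ara70}. The second says that raising all occupations by $1/d$ costs only a constant factor in trace distance.

\begin{proof}
Let $U_G$ be the $2d\times d$ isometry with blocks $\sqrt G$ and $\sqrt{I-G}=\overline{\sqrt G}$. The Slater determinant of its columns purifies $\omega_G=\rho_G^{\otimes2}$. Hence $F(\rho_G,\rho_{G'})\ge|\det U_G^\dagger U_{G'}|^2=\prod_j\cos^2\theta_j$, where the $\theta_j$ are the principal angles. Therefore
\[
P^2\le\sum_j\sin^2\theta_j=\|(I-U_GU_G^\dagger)(U_{G'}-U_G)\|_F^2\le2\Delta_0 .
\]
For the second bound put $s:=\sqrt{1+2\mu}$ and $G_\mu:=(G+\mu)/s^2$. This matrix is admissible, with covariance $\Gamma/s^2$. The linear map
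\[
\Psi_a(Y):=\tfrac{1+s}2\,Y+\tfrac{1-s}2\,c_aYc_a
\]
multiplies an even monomial by $s$ if it contains $c_a$, and fixes it otherwise. So $\Psi_1\cdots\Psi_d$ sends $\rho_{G_\mu}$ to $\rho_G$, for every $G$. Each $\Psi_a$ increases the trace norm by a factor at most $s$. Thus $T(\rho_G,\rho_{G'})\le s^dP(\rho_{G_\mu},\rho_{G'_\mu})$. Finally, $s^d\le e^{d\mu}$ and $\Delta_0(G_\mu,G'_\mu)\le\Delta_\mu(G,G')$.
\end{proof}

A raw estimate need not be admissible. The next lemma repairs it; the linearisation in its proof is modelled on the positive-part repair of \cite[App.~F]{Rub26c}.

\begin{lemma}[Rounding]\label{lem:rounding}
Let $G$ be admissible and $\mu>0$. Let $\tilde G$ be a random Hermitian matrix with mean $G$, and let $\Sigma\succeq0$ satisfy $\Var\tr(H\tilde G)\le\tr(\Sigma H^2)$ for all Hermitian $H$. If $G'$ minimises $\|\sqrt{G'+\mu}-\sqrt{(\tilde G+\mu)_+}\|_F$ among admissible matrices, then
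\[
\E\,\Delta_\mu(G',G)\le24\,d\,\tr\big(\Sigma(G+\mu)^{-1}\big).
\]
\end{lemma}

\subsection{Measuring one group of modes}

\begin{lemma}[An unbiased readout]\label{lem:het}
On $t$ copies of $s$ modes there is a POVM $M$, with a Hermitian $s\times s$ outcome $Y$, such that for every Hermitian $H$
\[
\int\tr(HY)\,M(dY)=\pi(H),\qquad\int\big(\tr(HY)\big)^2M(dY)=\pi(H)^2+\pi(H^2)+\ell\,\tr H^2 .
\]
\end{lemma}

\begin{proof}
Split the Fock space orthogonally into irreducible subspaces, and first measure which of them the state is in. By \eqref{eq:howe}, a subspace of type $\lambda$ with $\ell$ rows embeds isometrically and equivariantly into the Fock space of $s\times\ell$ bosonic modes. Apply this embedding, heterodyne all the modes to obtain $Z\in\C^{s\times\ell}$, and output $Y:=ZZ^\dagger-\ell I$. For $\ell=0$ output $0$.

By covariance we may take $H=\operatorname{diag}(h_i)$, so that $\tr(HY)=\sum_{i,a}h_i(|Z_{ia}|^2-1)$. For one mode with number operator $n$, the moments $|z|^2$ and $|z|^4$ of heterodyne detection are the operators $n+1$ and $(n+1)(n+2)$. The first two moments of $|z|^2-1$ are therefore $n$ and $n^2+n+1$. Summing over the modes gives both identities on the bosonic space. Their right sides preserve the embedded subspace, so they restrict to it.
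\end{proof}

An auxiliary index of size $\ell(\lambda)$ is the quasi-purification of \cite{PSTW26}. For fermions, $\ell$ is controlled by the mean number of particles.

\begin{lemma}[Number of rows]\label{lem:rows}
Let $Q\preceq\frac12$ and $\nu:=\tr Q$. In the state $\omega_Q^{\otimes t}$,
\[
\E\ell\le61\big(\nu+\sqrt{t\nu}\big),\qquad\E\ell^2\le60^2\big(\nu+\sqrt{t\nu}\big)^2+3 .
\]
\end{lemma}

\subsection{One round}\label{subsec:round}

The noise $\ell\tr H^2$ is the same for all entries of a group, so warm modes would hide cold ones in the same group. We therefore give each pair of occupation bands a group of its own.

A round takes an admissible estimate $\hat G$, a scale $\mu\in(0,1]$ and a budget of $n\ge4d/\mu$ copies of $\rho_G$. Put $t:=\max\{1,\min\{\lfloor k/2\rfloor,\lceil d/\mu\rceil\}\}$. The round measures $\lfloor n/(2t)\rfloor$ blocks as follows.

\emph{Doubling.} For $k\ge2$, a block consists of $2t$ copies. By \eqref{eq:double} these are $t$ systems of $d$ modes, each in the state $\omega_Q$ with $Q=G$. For $k=1$, a block is one copy together with an ancilla prepared in $\rho_{\hat G}$. This is one Gaussian system with $Q=(G+\hat G)/2$.

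\emph{Bands.} Let $\tau_j:=4^j\mu$, and let $J\ge0$ be the least integer with $\tau_J\ge d/t$. Let $\Pi_j$ be the spectral projector of $\hat G+\mu$ for $[\tau_j,\tau_{j+1})$ if $0\le j<J$, and for $[\tau_J,\infty)$ if $j=J$. Omit the empty bands, and put
\[
d_j:=\operatorname{rank}\Pi_j,\qquad w_j:=\frac{d_j}{4d}+\frac{2^{-j}}8,\qquad\text{so that }\sum_jw_j\le\frac12 .
\]

\emph{Beam splitters.} For each unordered pair $e=\{i,j\}$ of bands let
\[
V_e:=\sqrt{w_j}\,\Pi_i+\sqrt{w_i}\,\Pi_j\quad(i\ne j),\qquad V_e:=\sqrt{w_i}\,\Pi_i\quad(i=j),
\]
regarded as a map onto its range. Since $\sum_eV_e^\dagger V_e\preceq\frac12$, these maps are blocks of one isometry. Apply it to each of the $t$ systems. Group $e$ then holds $t$ copies of a state on at most $d_i+d_j$ modes, with occupation matrix $Q_e=V_eQV_e^\dagger\preceq\frac12$.

\emph{Readout.} Measure every group by Lemma~\ref{lem:het}, and define $\tilde Q$ by
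\[
\Pi_i\tilde Q\Pi_j:=\Pi_iY_{\{i,j\}}\Pi_j\big/\big(t\sqrt{w_iw_j}\big).
\]
Let $\tilde G$ be the average over the blocks of $\tilde Q$ if $k\ge2$, and of $2\tilde Q-\hat G$ if $k=1$. Output the rounding $G'$ of Lemma~\ref{lem:rounding}.

\begin{proposition}[Risk of one round]\label{prop:round}
For all admissible $G$ and $\hat G$,
\[
\E\,\Delta_\mu(G',G)\le\frac{C\,d^2}{n\,g_k(d\mu)}\Big(d+\frac{\Delta_\mu(\hat G,G)}\mu\Big).
\]
\end{proposition}

Nothing is assumed about the quality of $\hat G$, and the number of bands does not appear. The proof is in Appendix~\ref{app:meas}, together with those of Lemmas~\ref{lem:rounding} and~\ref{lem:rows}.

\section{All mixed states and all block sizes: the main theorem}\label{sec:main}

\begin{theorem}[The $k$-copy rate at every distance from the pure boundary]\label{thm:main}
There are absolute constants $C,\eps_0>0$ such that the following holds for all $m,k\ge1$, $0\le c<1$ and $0<\eps\le1$.
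\begin{enumerate}
\item[(i)] A $k$-copy protocol learns $\mathcal G_c$ to trace distance $\eps$ from at most
$\dfrac{C\,m^3}{\eps^2\,g_k(1+cm)}$ copies.
\item[(ii)] A $k$-copy protocol learns $\mathcal G_c$ to purified distance $\eps$ from at most
$\dfrac{C\,m^3}{\eps^2\,g_k(\eps^2+cm)}$ copies.
\item[(iii)] If $c\le\frac14$ and $\eps\le\eps_0$, both counts are optimal up to an absolute factor among all $k$-copy protocols, with arbitrary output states.
\end{enumerate}
In particular, all fermionic Gaussian states are learned to trace distance $\eps$ from $O(m^3/(\eps^2\min\{\sqrt k,m\}))$ copies, and to purified distance $\eps$ from $O(m^3/\eps^2)$ single copies.
\end{theorem}

The protocols output Gaussian states. For $c>\frac14$ both gains are of order $\min\{k,m\}$, and the matching lower bound, for $\eps$ small depending on $c$, is \cite[Thms.~3.4 and~3.11]{Rub26b}.

The protocol starts from $\hat G=I/2$ and repeats the round of \S\ref{subsec:round} at decreasing scales. The costs of the preparatory rounds form a geometric series. For trace distance it stops at $\mu=1/d+c/2$. Lemma~\ref{lem:cont} makes occupations below $1/d$ harmless, and the class has none below $c/2$. The lower bound comes from passive states whose occupations are all of the order of this final scale, through the following budget.

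\begin{lemma}[Fisher budget of a block]\label{lem:budget}
Let $\omega_Q$ be a passive state on $m$ modes with fugacity matrix $0\prec X\preceq I$, and let $\nu:=\tr Q$. For every POVM on $t$ copies,
\[
\E\|\nabla_X\log\mathcal L\|_F^2\le C\,\|X^{-1}\|_\op^2\;t\,\nu\,g_t(\nu).
\]
\end{lemma}

The three terms of \eqref{eq:gain} correspond to three constraints on the Young diagram. It has at most $t$ columns, it has at most $m$ rows, and it obeys Lemma~\ref{lem:rows}. The proofs are in Appendix~\ref{app:main}.

\section{Single copies: the number of rounds}\label{sec:rounds}

\begin{theorem}[Rounds against copies]\label{thm:rounds}
Let $N_R$ be the least number of copies from which an $R$-round single-copy protocol learns all fermionic Gaussian states on $m$ modes to trace distance $\eps$. Put
\[
\Phi_R:=\frac{m^3}{\eps^2}+m^2\Big(\frac m\eps\Big)^{\alpha_R},\qquad\alpha_R:=\frac{2^R}{2^R-1}.
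\]
For all $m,R\ge1$ and $0<\eps\le\eps_0$,
\[
\frac{\Phi_R}{C\,R^4}\le N_R\le C\,R\,\Phi_R .
\]
The upper bound holds for all $\eps\le1$.
\end{theorem}

Thus $N_1=\Theta(m^4/\eps^2)$, and at fixed $\eps$ two rounds cost $\Theta(m^{10/3})$ copies. A count $O(m^3)$ forces $m^{1/(2^R-1)}=O(R^4)$, that is, $R\ge(1-o(1))\log_2\log_2m$. The protocols of Theorem~\ref{thm:main}(i) and of \cite{Rub26c} use $\log_2\log_2m+O(1)$ rounds, so this number is optimal to leading order.

The hard states have $R$ layers of decreasing temperature in random subspaces, and about one particle in the remaining modes. To read this cold part cheaply, a measurement must avoid the warmer layers. Lemma~\ref{lem:rec} shows that it cannot avoid a layer about which the earlier rounds have little Fisher information. Each round can therefore remove only one layer. The proof is in Appendix~\ref{app:rounds}.

\section{Discussion: what memory and feedback buy}\label{sec:disc}

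With $\nu=1+cm$, the trace-distance gain has three regimes. It is $k$ for $k\le\nu$, it is of order $\sqrt{k\nu}$ for $\nu\le k\le m^2/\nu$, and it is $m$ beyond. So blocks of order $m^2/(1+cm)$ copies are necessary and sufficient for the collective rate. The two behaviours found in \cite{Rub26b,Rub26c} are the endpoints $\nu\asymp m$ and $\nu\asymp1$. All our hard families are passive, so pairing terms do not raise the worst-case rates.

These results count copies only. Our POVMs are not Gaussian, even for $k=1$, whereas the single-copy protocol of \cite{Rub26c} uses matchgates and occupation readout. We claim no bound on gate counts or on classical running time, and the constants are not optimised.

\section{Open questions}\label{sec:open}

\begin{question}[Rounds with blocks]
What replaces Theorem~\ref{thm:rounds} for $1<k<m^2$? Proposition~\ref{prop:round} gives an upper bound for every number of rounds, but Lemma~\ref{lem:rec} is proved only for single copies.
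\end{question}

\begin{question}[Efficient measurements]
Can the rates of Theorem~\ref{thm:main} be reached for every $k$ in time polynomial in $m$, $k$ and $1/\eps$?
\end{question}

\appendix
\section{Proofs for Section~\ref{sec:meas}}\label{app:meas}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Put $A:=G+\mu$ and $B:=\tilde G+\mu$. Let $K$ be the Hermitian solution of $\sqrt A\,K+K\sqrt A=B-A$, and put
\[
Y:=(\sqrt A+K)^2=B+K^2\succeq0 .
\]
Since $\sqrt Y=|\sqrt A+K|$, \eqref{eq:transfer} gives $\|\sqrt Y-\sqrt A\|_F\le\|K\|_F$. Compressing $Y\succeq0$ to the negative eigenspace of $B$ gives $\tr B_-\le\tr K^2$. By the Powers--St{\o}rmer inequality,
\[
\|\sqrt Y-\sqrt{B_+}\|_F^2\le\|K^2-B_-\|_1\le2\|K\|_F^2 .
\]
As $G$ competes in the minimisation, $\Delta_\mu(G',G)\le4(1+\sqrt2)^2\|K\|_F^2\le24\|K\|_F^2$.

Work in an eigenbasis of $A$, with eigenvalues $a_i$. The hypothesis, applied to the real and imaginary parts of an entry, gives $\E|(B-A)_{ij}|^2\le\frac12(\Sigma_{ii}+\Sigma_{jj})$. Hence
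\[
\E\|K\|_F^2\le\sum_{i,j}\frac{\Sigma_{ii}}{(\sqrt{a_i}+\sqrt{a_j})^2}\le d\,\tr(\Sigma A^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
By Pieri's rules \cite[I.5]{Mac95}, $e_Ls_\gamma=\sum_\lambda s_\lambda$ and $h_Ls_{\gamma'}=\sum_\lambda s_{\lambda'}$. Here $e_L$ and $h_L$ are the elementary and complete symmetric polynomials, and both sums run over the $\lambda$ obtained from $\gamma$ by adding $L$ boxes in distinct rows. Every $\lambda$ with at least $L$ rows arises in this way: remove a box from each of its last $L$ rows. All terms are nonnegative, so
\[
\sum_{\ell(\lambda)\ge L}s_\lambda(x)s_{\lambda'}(1^t)\le e_L(x)h_L(1^t)\sum_\gamma s_\gamma(x)s_{\gamma'}(1^t).
\]
Since $Q\preceq\frac12$, we have $\sum x_i\le2\nu$. By \eqref{eq:schur} and $L!\ge(L/e)^L$,
\[
\Pr[\ell\ge L]\le\frac{(2\nu)^L}{L!}\,\frac{(t+L)^L}{L!}\le\Big(\frac{15\nu(t+L)}{L^2}\Big)^L .
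\]
This is at most $2^{-L}$ for $L\ge L_0:=60(\nu+\sqrt{t\nu})$. Hence $\E\ell\le L_0+1$ and $\E\ell^2\le L_0^2+3$. This proves the second claim, and the first when $t\nu\ge1$. When $t\nu<1$, use $\E\ell\le\E|\lambda|=t\nu\le\sqrt{t\nu}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Write $H_{ij}:=\Pi_iH\Pi_j$ and $Q_{ij}:=\Pi_iQ\Pi_j$, and put
\[
\kappa:=\min\big\{d,\ 1+d/t+\sqrt{d/(t\mu)}\big\}.
\]

\emph{(1) The parameters.} We claim that
\begin{equation}\label{eq:kappa}
\kappa\le Cd/g_k(d\mu),\qquad1/w_j\le16\kappa .
\end{equation}
If $t=\lceil d/\mu\rceil$, then $\kappa\le3$, while $d/g_k\ge2$. Otherwise $t\ge k/3$, so $\kappa\le\min\{d,\,1+3d/k+2d/\sqrt{kd\mu}\}$. Use the first entry if $kd\mu\le1$ and the second if $kd\mu>1$. For the weights, $1/w_j\le4d$ and $1/w_j\le8\cdot2^J$, and the minimality of $J$ gives $2^J\le\max\{1,2\sqrt{d/(t\mu)}\}$.

\emph{(2) The variance of one block.} Fix a Hermitian $H$. For $e=\{i,j\}$ put $H_e:=(H_{ij}+H_{ji})/\sqrt{w_iw_j}$ if $i\ne j$, and $H_e:=H_{ii}/w_i$ if $i=j$. Then $t\tr(H\tilde Q)=\sum_e\tr(H_eY_e)$. Order the modes group by group. The Fock space is then a tensor product over the groups, and $\pi(H_e)$ acts on factor $e$. Lemma~\ref{lem:het} gives $\E\tilde Q=Q$ and
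\[
t^2\Var\tr(H\tilde Q)=\Var\pi\Big(\bigoplus_eH_e\Big)+\sum_e\Big(t\tr(Q_eH_e^2)+\E\ell_e\,\tr H_e^2\Big).
\]
The first term contains all correlations between groups. By \eqref{eq:wick}, applied to each of the $t$ independent systems, it is at most $2t\sum_e\tr(Q_eH_e^2)$. For $i\ne j$ the matrix $H_e^2$ is block diagonal, and
\[
\tr(Q_eH_e^2)=\tr(Q_{ii}H_{ij}H_{ji})/w_i+\tr(Q_{jj}H_{ji}H_{ij})/w_j .
\]
For $i=j$ only one of these terms is present. Therefore
\begin{equation}\label{eq:var}
t\Var\tr(H\tilde Q)\le3\sum_i\frac{\tr(Q_{ii}H^2)}{w_i}+\sum_{i,j}\frac{\E\ell_{\{i,j\}}}{t\,w_iw_j}\,\|H_{ij}\|_F^2 .
\end{equation}

\emph{(3) The row counts.} Let $u_j:=\tr Q_{jj}/d_j$. Put $\beta_j:=\tau_j+u_j$ for $j<J$, and $\beta_J:=\tau_J$. We show that, for $e=\{i,j\}$ with $i\le j$,
\begin{equation}\label{eq:rowcount}
\frac{\E\ell_e}{t\,w_iw_j}\le C\kappa\,(\beta_i+\beta_j).
\end{equation}
If $j=J$, then $\ell_e\le d_i+d_J\le4d(w_i+w_J)$. By \eqref{eq:kappa} and $d/t\le\tau_J$, the left side is at most $128\kappa\tau_J$.

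Now let $j<J$. Since $d_i\le4dw_i$, we have $\tr Q_e\le4d\,w_iw_j(u_i+u_j)$. If $\kappa=d$, then \eqref{eq:rowcount} follows from $\E\ell_e\le\E|\lambda|=t\tr Q_e$, which holds in every state. If $\kappa<d$, then $t\ge2$. So $k\ge2$, the systems are passive, and Lemma~\ref{lem:rows} applies. With $1/(w_iw_j)\le64\cdot4^j=64\tau_j/\mu$, it bounds the left side by
\[
61\Big(\frac{4d}t(u_i+u_j)+16\sqrt{\frac d{t\mu}}\,\sqrt{\tau_j(u_i+u_j)}\Big)\le C\kappa(\beta_i+\beta_j).
\]
Inserting \eqref{eq:kappa} and \eqref{eq:rowcount} into \eqref{eq:var} gives
\[
t\Var\tr(H\tilde Q)\le C\kappa\tr(\Sigma_0H^2),\qquad\Sigma_0:=\sum_j(Q_{jj}+\beta_j\Pi_j).
\]
There are at least $n/(4t)$ blocks. So $\tilde G$ satisfies the hypothesis of Lemma~\ref{lem:rounding} with $\Sigma=C\kappa\Sigma_0/n$, both for $k=1$ and for $k\ge2$.

\emph{(4) The error of $\hat G$.} Let $A:=G+\mu$, $\hat A:=\hat G+\mu$ and $D:=(\sqrt A-\sqrt{\hat A})^2$, so that $\tr D=\Delta_\mu(\hat G,G)$. Since $(U+V)^2\preceq2U^2+2V^2$ for Hermitian $U,V$,
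\[
Q\preceq2\hat A+2D,\qquad\hat A\preceq2A+2D .
\]
Hence $Q_{jj}\preceq2\hat A\Pi_j+2\Pi_jD\Pi_j$, and $u_j\le8\tau_j+2\tr(\Pi_jD)/d_j$ for $j<J$. Also $\tau_j\Pi_j\preceq\hat A\Pi_j$ for all $j$. It follows that $\Sigma_0\preceq11\hat A+D'$, where $D'\succeq0$ and $\tr D'\le4\tr D$. Since $A\succeq\mu$,
\[
\tr(\Sigma_0A^{-1})\le22d+26\tr D/\mu .
\]
Lemma~\ref{lem:rounding} and \eqref{eq:kappa} finish the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{The upper bounds}

Say that a random admissible $\hat G$ has \emph{level} $\nu$ if $\E\Delta_0(\hat G,G)\le4\nu$. By \eqref{eq:Delta}, $I/2$ has level $\nu$ for every $\nu\ge m$.

\begin{lemma}[One step]\label{lem:step}
Let $0<\eta\le\nu\le\min\{d,\nu'\}$, and let $\hat G$ have level $\nu'$. One round at scale $\nu/d$, on at most
\[
\frac{C\,m^3}{g_k(\nu)}\cdot\frac{\nu'}{\nu\,\eta}
\]
fresh copies, returns $G'$ with $\E\Delta_{\nu/d}(G',G)\le\eta$. Moreover $G'$ has level $\nu$.
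\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:round} conditionally on $\hat G$. By \eqref{eq:Delta}, the mean of its last factor is at most $5d\nu'/\nu$. The budget is at least $4d^2/\nu$ once $C$ is large, because $g_k\le m$ and $\eta\le\nu'$. The level of $G'$ follows from \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Put $\eta:=\eps^2/100$. Let $a:=1$ for (i) and $a:=\eta$ for (ii), and let
\[
\nu_0:=a+cm\le d,\qquad\nu_j:=2^{2^j+j-1}\nu_0,\qquad\text{so that}\quad\nu_{j+1}/\nu_j^2=2^{2-j}/\nu_0 .
\]
Let $L\ge0$ be least with $\nu_L\ge m$, and start from $I/2$. For $j=L-1,\dots,0$, apply Lemma~\ref{lem:step} with parameters $(\nu',\nu,\eta)=(\nu_{j+1},\nu_j,\nu_j)$. Since $g_k$ is nondecreasing, these rounds cost at most $8Cm^3/(g_k(\nu_0)\nu_0)$ copies together, and they reach level $\nu_0$. One more step, with parameters $(\nu_0,\nu_0,\eta)$, costs $Cm^3/(g_k(\nu_0)\eta)$. As $\eta\le\nu_0$ and $g_k(\eta+cm)\ge g_k(\eps^2+cm)/10$, the total is as claimed. In case (i) there are $L+1\le\log_2\log_2d+O(1)$ rounds.

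By Markov's inequality, the last estimate satisfies $\Delta_{\nu_0/d}(G',G)\le3\eta$ with probability at least $2/3$. Clip the eigenvalues of $G'$ to $[c/2,1-c/2]$. The result $G''$ is admissible, because the clipping commutes with $x\mapsto1-x$. Output $\rho_{G''}$. By \eqref{eq:transfer}, clipping does not increase $\Delta_\mu(\cdot,G)$. For $x,y\ge c/2$ and $\mu\ge0$,
\[
|\sqrt{x+\mu}-\sqrt{y+\mu}|\le\sqrt2\,|\sqrt{x+\mu+c/2}-\sqrt{y+\mu+c/2}| .
\]
Since $\nu_0/d=a/d+c/2$, we obtain $\Delta_{a/d}(G'',G)\le6\eta$. In case (i), Lemma~\ref{lem:cont} gives $T\le e\sqrt{12\eta}\le\eps$. In case (ii), \eqref{eq:Delta} gives $\Delta_0\le14\eta$, so $P\le\sqrt{28\eta}\le\eps$.
\end{proof}

\subsection{The Fisher budget}

Let $M\ne0$ be a POVM element on $t$ copies of $m$ modes, and let $X\succ0$. Put
\[
q(X):=\Tr\big(M\Lambda(X)^{\otimes t}\big),\qquad\sigma:=\Lambda(X^{1/2})^{\otimes t}M\Lambda(X^{1/2})^{\otimes t}/q(X).
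\]
The outcome has likelihood $q(X)/\det(I+X)^t$. The operator $\sigma$ is a state, and its mean over the outcomes is $\omega_Q^{\otimes t}$. Since $\Lambda$ is multiplicative,
\begin{equation}\label{eq:shift}
q(X+A)=q(X)\Tr\big(\sigma\,\Lambda(I+X^{-1/2}AX^{-1/2})^{\otimes t}\big).
\end{equation}
Define $K$ by $\tr(KH)=\Tr(\sigma\pi(H))$. Then $\E K=tQ$, and the first-order term of \eqref{eq:shift} gives
\begin{equation}\label{eq:score}
S:=\nabla_X\log q=X^{-1/2}KX^{-1/2},\qquad\E S=t(I+X)^{-1},\qquad\nabla_X\log\mathcal L=S-\E S .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
By \eqref{eq:score} it suffices to show that $b:=\E\|K\|_F^2-t^2\|Q\|_F^2$ is at most $Ct\nu g_t(\nu)$. For $\|H\|_F=1$ we have $\pi(H)\preceq\|\lambda\|$ as operators. So $\|K\|_F^2\le\Tr(\sigma\|\lambda\|^2)$. Averaging over the outcomes,
\[
b\le\E\|\lambda\|^2-t^2\|Q\|_F^2,
\]
where $\lambda$ has the law \eqref{eq:schur}. As $\lambda_1\le t$, this gives $b\le t\,\E|\lambda|=t^2\nu$.

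By \eqref{eq:wick}, the Casimir operator has mean $t^2\|Q\|_F^2+t\nu(m-\nu)$. Hence \eqref{eq:casimir} gives
\[
b\le\E\|\lambda'\|^2-t\nu^2\le\E\big[\ell\,|\lambda|\big]\le mt\nu .
\]
It remains to prove $b\le Ct\nu\sqrt{1+t\nu}$. If $\nu>t$, this follows from $b\le t^2\nu$. Otherwise use $\E|\lambda|^2\le t\nu+(t\nu)^2$. For $t\nu<1$ it gives $b\le\E|\lambda|^2\le2t\nu$. For $t\nu\ge1$, Lemma~\ref{lem:rows} gives $\E\ell^2\le Ct\nu$, and the Cauchy--Schwarz inequality gives $b\le C(t\nu)^{3/2}$.
\end{proof}

\subsection{Two tools for the lower bounds}

\begin{lemma}[Separation]\label{lem:sep}
Let $\tr Q,\tr Q'\le\nu$ and $u:=\min\{1,\|Q-Q'\|_1/\sqrt\nu\}$. Then $P(\omega_Q,\omega_{Q'})\ge u/16$. If $\nu\ge1$, then also $T(\omega_Q,\omega_{Q'})\ge u/16$.
\end{lemma}

\begin{proof}
By symmetry assume $\delta:=\tr(Q-Q')_+\ge\frac12\|Q-Q'\|_1>0$. Count the particles $n$ in the support of $(Q-Q')_+$. In the two states, $n$ is a sum of independent Bernoulli variables, whose means $p_j$ and $p'_j$ are the ordered eigenvalues of the two compressions. By Weyl's inequality $p_j\ge p'_j$, and $\sum_j(p_j-p'_j)=\delta$.

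Let $f,f'$ be the two laws of $n$, and $\bar n$ the midpoint of their means. Both variances are at most $\nu$, and $\|\sqrt f-\sqrt{f'}\|_2^2\le2(1-\sqrt F)\le2P^2$. By the Cauchy--Schwarz inequality,
\[
\delta=\sum_n(n-\bar n)(f_n-f'_n)\le\sqrt2\,P\,\sqrt{4\nu+\delta^2}.
\]
This gives the first claim.

For the second, let $s:=\frac12\min\{\nu^{-1/2},\delta^{-1}\}\le\frac12$ and $z(p):=1+p(e^{is}-1)$. Then $1\ge|z(p)|^2\ge1-ps^2$, and $\partial_p\arg z(p)=\sin s/|z(p)|^2$ lies in $[0.9s,\frac43s]$. Consider the characteristic functions $\phi=\prod z(p_j)$ and $\phi'=\prod z(p'_j)$. We have $|\phi|^2\ge1-\nu s^2\ge\frac34$, and their arguments differ by some $\theta\in[0.9s\delta,\frac23]$. Hence $2T\ge|\phi-\phi'|\ge|\phi|\sin\theta\ge s\delta/2\ge u/8$.
\end{proof}

The next lemma is the van Trees method \cite{GL95} on an operator-norm ball, as used in \cite{NZ26}, with a different prior. Let $\varpi_m$ be the probability density proportional to $\det(I-\Theta^2)^{3m}$ on the Hermitian $m\times m$ matrices with $\|\Theta\|_\op\le1$. Extended by zero, it is twice continuously differentiable.

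\begin{lemma}[Learning needs Fisher information]\label{lem:vt}
(a) $\E\|\nabla\log\varpi_m\|_F^2\le12m^3$.

(b) Let $\rho_\Theta$ be full-rank states that depend smoothly on $\Theta$ in the closed unit ball. Let $D$ be $T$ or $P$, and let $\Pi$ be a projector of rank at least $m/2$. Suppose that
\begin{equation}\label{eq:sep}
\|\Pi(\Theta-\Theta')\Pi\|_1\ge m/1000\quad\Longrightarrow\quad D(\rho_\Theta,\rho_{\Theta'})>6\eps .
\end{equation}
If a protocol has $D$-error at most $3\eps$ with probability at least $1-\frac1{2000}$ on every $\rho_\Theta$, then $\E\|\nabla_\Theta\log\mathcal L\|_F^2>m^3$ for $\Theta\sim\varpi_m$.
\end{lemma}

\begin{proof}
(a) Call the quantity $\mathcal J$; it is finite because $3m\ge3$. With $A_\pm:=(I\pm\Theta)^{-1}$, the gradient of $\log\varpi_m$ is $3m(A_+-A_-)$, and its Laplacian is $-3m((\tr A_+)^2+(\tr A_-)^2)$. On each eigenvalue one checks that $A_+^2+A_-^2\preceq2+\frac32(A_+-A_-)^2$. The Laplacian of $\varpi_m$ integrates to zero, so
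\[
\mathcal J=3m\,\E\big[(\tr A_+)^2+(\tr A_-)^2\big]\le3m^2\,\E\tr(A_+^2+A_-^2)\le6m^3+\mathcal J/2 .
\]

(b) Choose $\hat\Theta$ in the unit ball with $\rho_{\hat\Theta}$ closest to the output, and put $E:=\Pi(\hat\Theta-\Theta)\Pi$. Always $\|E\|_\op\le2$. On success, \eqref{eq:sep} gives $\|E\|_1\le m/1000$. Hence $\E\|E\|_F^2\le2m/1000+4m/2000=m/250$. Integration by parts in $\Theta$ gives
\[
\E\tr\big(E\,\nabla_\Theta\log(\varpi_m\mathcal L)\big)=(\operatorname{rank}\Pi)^2\ge m^2/4 .
\]
The score of $\mathcal L$ has mean zero given $\Theta$. So the Cauchy--Schwarz inequality and (a) give $\E\|\nabla_\Theta\log\mathcal L\|_F^2\ge\frac{250}{16}m^3-12m^3>m^3$.
\end{proof}

A protocol with error $\eps$ and success probability $2/3$ is \emph{amplified} to the guarantee in (b) by the median trick. Run a constant number of instances in parallel, and return an output that is within $2\eps$ of more than half of the outputs. This changes neither the block size nor the number of rounds. From now on $C_0:=10^6$ and $\eps_0:=10^{-7}$.

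\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $p:=2c+1/(6m)$ for trace distance, and $p:=2c+4C_0^2\eps^2/m$ for purified distance. Put $\nu:=mp$ and $\xi:=C_0\eps/\sqrt\nu$. In both cases $p\le\frac23$ and $\xi\le\frac12$. Let $\rho_\Theta$ be the passive state with fugacity matrix $X=p(I+\xi\Theta)$. Then $p/2\preceq X\preceq I$ and $c/2\le p/4\preceq Q\preceq\frac12$, so $\rho_\Theta\in\mathcal G_c$. Also $\tr Q\le\frac32\nu$.

We have $X-X'=(I+X)(Q-Q')(I+X')$. So $\|\Theta-\Theta'\|_1\ge m/1000$ implies $\|Q-Q'\|_1\ge\xi\nu/4000$. Apply Lemma~\ref{lem:sep} with the trace bound $6\nu$, which is at least $1$ in the case of trace distance. It gives $u\ge100\eps$, and hence \eqref{eq:sep} with $\Pi=I$.

Let the amplified protocol use $N$ copies. Since $\nabla_\Theta=p\xi\nabla_X$ and $g_t\le g_k$ for $t\le k$, Lemmas~\ref{lem:vt} and~\ref{lem:budget} give
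\[
m^3<(p\xi)^2\cdot Cp^{-2}N\nu\,g_k(\nu)=CC_0^2\,\eps^2N\,g_k(\nu).
\]
Finally, $\nu\le C(1+cm)$ in the first case and $\nu\le C(\eps^2+cm)$ in the second.
\end{proof}

\section{Proofs for Section~\ref{sec:rounds}}\label{app:rounds}

\subsection{The upper bound}

Let $y:=\Phi_R/m^3$. Then $y\ge\eps^{-2}$ and $my\le(y\eps)^{2^R}$. Put $\nu_0:=m$ and $\nu_j:=\max\{1,\sqrt{\nu_{j-1}/y}\}$. Start from $I/2$, and for $j=1,\dots,R-1$ apply Lemma~\ref{lem:step} with $k=1$ and parameters $(\nu_{j-1},\nu_j,\nu_j)$. Each of these rounds costs at most $Cm^3y$ copies.

By induction, $y\nu_j\le\max\{y,(my)^{2^{-j}}\}$. Hence $\nu_{R-1}\le y\eps^2$. The last round, with parameters $(\nu_{R-1},1,\eps^2/100)$, therefore also costs at most $Cm^3y$ copies. Markov's inequality and Lemma~\ref{lem:cont} give $T\le\eps$ with probability at least $2/3$. So $N_R\le CR\Phi_R$.

\subsection{The hard family}

Let $m_0$ be a large absolute constant. If $m<\max\{m_0,16R^2\}$, then $m^{\alpha_R-1}\le C$. As $\alpha_R\le2$, this gives $\Phi_R\le Cm^3/\eps^2$, and the lower bound follows from Theorem~\ref{thm:main}(iii). So assume $m\ge\max\{m_0,16R^2\}$, and put
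\[
r:=\lfloor m/(2R)\rfloor\ge m/(4R)\ge\sqrt m,\qquad\xi:=C_0\eps\le\tfrac1{10}.
\]
Scales $0<s_j\le1/(4R)$, $j=1,\dots,R$, will be chosen below. The hard state is passive, with fugacity matrix
\[
X:=\sum_{j=1}^RW_jW_j^\dagger+X_0,\qquad X_0:=\frac{I+\xi\Theta}m .
\]
Here $\Theta\sim\varpi_m$, and $W_j/\sqrt{s_j}$ is the upper right $m\times r$ block of a sample of $\varpi_{m+r}$. All these matrices are independent. Thus
\begin{equation}\label{eq:family}
\|W_j\|_\op^2\le s_j,\qquad\tfrac1{2m}\preceq X\preceq I,\qquad\tr X\le r/4+2 .
\end{equation}
The density $\varphi_j$ of $W_j$ is continuously differentiable and has compact support. The score of a marginal is a conditional mean of the joint score, so Lemma~\ref{lem:vt}(a) gives
\begin{equation}\label{eq:prior}
\E\|\nabla\log\varphi_j\|_F^2\le Cm^3/s_j .
\end{equation}

Take an amplified $R$-round protocol with $N$ copies. Pad each round to exactly $N$ copies with trivial measurements. The states commute with the particle number. So we may replace each POVM element by its diagonal blocks in the particle number, and record that number as well. The original outcomes keep their law. Let $\mathcal L_j$ be the likelihood of the first $j$ rounds, and put
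\[
\mathcal I_j:=\E\|\nabla_X\log\mathcal L_j\|_F^2,\qquad\mathcal I_0=0,
\]
where the mean includes the prior.

\begin{lemma}\label{lem:need}
$\mathcal I_R>m^5/\xi^2$.
\end{lemma}

\begin{proof}
Fix all the $W_j$, and let $\Pi$ project onto the orthogonal complement of their ranges. Its rank is at least $m/2$. As $\Pi X=\Pi X_0$, the matrix $\Pi(I+X)^{-1}=\Pi-\Pi X_0(I+X)^{-1}$ is within $2/m$ of $\Pi$ in operator norm. For two parameters $\Theta,\Theta'$ we have $Q-Q'=(I+X)^{-1}(X_0-X_0')(I+X')^{-1}$ and $\|X_0-X_0'\|_1\le2\xi$. Hence
\[
\|\Pi(Q-Q')\Pi\|_1\ge\frac\xi m\|\Pi(\Theta-\Theta')\Pi\|_1-\frac{8\xi}m .
\]
Under the premise of \eqref{eq:sep} this is at least $\xi/2000$. Also $\tr(\Pi Q\Pi)\le\tr(\Pi X\Pi)\le2$. Lemma~\ref{lem:sep}, applied to the marginals on the range of $\Pi$, proves \eqref{eq:sep} for $T$. Apply Lemma~\ref{lem:vt}(b), use $\nabla_\Theta=(\xi/m)\nabla_X$, and average over the $W_j$.
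\end{proof}

\subsection{The information gained in one round}

\begin{lemma}\label{lem:rec}
For an absolute constant $C_1$ and $1\le j\le R$,
\[
\mathcal I_j-\mathcal I_{j-1}\le\frac{C_1R^2N}{m^2}\Big(\frac{m^3}{s_j}+s_j\mathcal I_{j-1}\Big).
\]
\end{lemma}

\begin{proof}
Consider one copy of round $j$. Its POVM depends only on the seed and on the earlier rounds. Let its outcome have particle number $n$, and let $q,\sigma,S$ be as in \eqref{eq:shift} and \eqref{eq:score}, with $t=1$. The copy contributes at most $\E\tr S^2$ to $\mathcal I_j-\mathcal I_{j-1}$. Write $W:=W_j$, with columns $w_a$, and $Z:=WW^\dagger\preceq X$. Since $K$ is the occupation matrix of a state, $0\preceq K\preceq I$. Therefore
\begin{equation}\label{eq:S}
0\preceq S\preceq X^{-1}\preceq2m,\qquad\|S^{1/2}W\|_\op\le1 .
\end{equation}

\emph{(1) Second derivatives.} The function $q$ is a polynomial on all complex matrices. Let $\mathcal H(A,B)$ be its second derivative at $X$ in the directions $A,B$, divided by $q(X)$. With $\tilde b:=X^{-1/2}b$, the second-order term of \eqref{eq:shift} gives
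\[
\mathcal H(A,B)=\sum A_{ii'}B_{ll'}\Tr\big(\sigma\,\tilde b_i^\dagger\tilde b_l^\dagger\tilde b_{l'}\tilde b_{i'}\big).
\]
By anticommutation,
\begin{equation}\label{eq:anti}
\mathcal H(uv^\dagger,u'v'^\dagger)=-\mathcal H(uv'^\dagger,u'v^\dagger).
\end{equation}
For $A\succeq0$ write $\mathcal H(A,B)=\tr(S_AB)$. Then $X^{1/2}S_AX^{1/2}$ is the occupation matrix of the positive operator $\sum A_{ii'}\tilde b_{i'}\sigma\tilde b_i^\dagger$. That operator has trace $\tr(SA)$ and at most $n$ particles. Hence
\[
S_A\succeq0,\qquad\|S_A^{1/2}W\|_\op^2\le\tr(SA),\qquad\tr(S_AZ)\le n\tr(SA).
\]
Taking $A=S$ gives
\begin{equation}\label{eq:H1}
0\le\mathcal H(S,Z)\le n\tr S^2 .
\end{equation}
Taking $A=I$, and using $\|SW\|_F^2\le\tr S$ from \eqref{eq:S}, gives
\begin{equation}\label{eq:H2}
|\mathcal H(I,SZ)|\le\|S_I^{1/2}\|_F\,\|SW\|_F\,\|W^\dagger S_I^{1/2}\|_\op\le\sqrt{\mathcal H(I,I)}\;\tr S\le\sqrt{m\,\mathcal H(I,I)\tr S^2}.
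\end{equation}
The polynomials $q$ integrate over the outcomes to $\det(I+X)$. So, given $X$ and the earlier rounds,
\begin{equation}\label{eq:means}
\E S=(I+X)^{-1}\preceq I,\qquad\E\,\mathcal H(I,I)\le\big(\tr(I+X)^{-1}\big)^2\le m^2 .
\end{equation}

\emph{(2) A divergence.} Let $\partial_{ia}$ be the Wirtinger derivative in the entry $W_{ia}$, so that $\partial_{ia}X=e_iw_a^\dagger$. For fixed vectors $u,v$,
\[
\partial_{ia}\log q=w_a^\dagger Se_i,\qquad\partial_{ia}(v^\dagger Su)=\mathcal H(e_iw_a^\dagger,uv^\dagger)-(w_a^\dagger Se_i)(v^\dagger Su).
\]
Differentiate the four factors $q$, $S$, $S$, $w_a$ of $q\,e_i^\dagger SSw_a$ in turn, sum over $i,a$, and divide by $q$. By \eqref{eq:anti} the four contributions are
\[
\tr(S^3Z),\qquad-\mathcal H(I,SZ)-\tr(S^3Z),\qquad-\mathcal H(S,Z)-\tr(S^3Z),\qquad r\tr S^2 .
\]
Thus
\begin{equation}\label{eq:div}
\frac1q\sum_{i,a}\partial_{ia}\big(q\,(S^2W)_{ia}\big)=r\tr S^2-\tr(S^3Z)-\mathcal H(S,Z)-\mathcal H(I,SZ).
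\end{equation}

\emph{(3) Integration by parts.} Fix $\Theta$ and the other layers. The joint density of $W$, the earlier transcript and the outcome is $\psi q$, where $\psi:=\varphi_j(W)\mathcal L_{j-1}(X)/\det(I+X)$. Define the $m\times r$ matrix $\Xi$ by $\overline{\Xi_{ia}}:=\partial_{ia}\log\psi$. It does not depend on the outcome. It is the sum of the score of $\varphi_j$ and of $(\nabla_X\log\mathcal L_{j-1}-(I+X)^{-1})W$. So \eqref{eq:family} and \eqref{eq:prior} give
\begin{equation}\label{eq:Xi}
\E\|\Xi\|_F^2\le C\big(m^3/s_j+s_j\mathcal I_{j-1}\big).
\end{equation}
For each fixed transcript and outcome, the field $\psi qS^2W$ is continuously differentiable in $W$ and has compact support. Its divergence therefore integrates to zero. Let $\chi$ be the indicator of $n\le r/2$, which depends only on the outcome. Integrating over all remaining variables, \eqref{eq:div} gives
\[
\E\,\chi\big(r\tr S^2-\tr(S^3Z)-\mathcal H(S,Z)\big)=\E\,\chi\big(\mathcal H(I,SZ)-\tr(\Xi^\dagger S^2W)\big).
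\]
Put $\zeta:=\E\chi\tr S^2$, which is finite. By \eqref{eq:S}, $\tr(S^3Z)\le\tr S^2$. With \eqref{eq:H1}, the left side is at least $(r/2-1)\zeta\ge r\zeta/4$. On the right, \eqref{eq:S} gives $|\tr(\Xi^\dagger S^2W)|\le\|S^{1/2}\Xi\|_F\|S\|_F$, and \eqref{eq:means} gives $\E\|S^{1/2}\Xi\|_F^2\le\E\|\Xi\|_F^2$. By \eqref{eq:H2}, \eqref{eq:means} and the Cauchy--Schwarz inequality,
\[
r\zeta/4\le\sqrt\zeta\,\Big(m^{3/2}+\sqrt{\E\|\Xi\|_F^2}\Big).
\]
With \eqref{eq:Xi} and $r\ge m/(4R)$, this gives $\zeta\le CR^2m^{-2}(m^3/s_j+s_j\mathcal I_{j-1})$.

\emph{(4) Large particle numbers.} Given $X$, we have $\E2^n=\det(I+Q)\le e^{\tr X}$. By \eqref{eq:family}, $\Pr[n>r/2]\le e^{2-r/11}$. Since $\tr S^2\le4m^3$ and $r\ge\sqrt m$, these outcomes contribute at most $m$ to $\E\tr S^2$ when $m\ge m_0$. Summing over the $N$ copies of the round proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rounds}]
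Put
\[
v:=\max\{1,\,5C_1R^4N/m^2\},\qquad\phi_j:=v^{2-2^{1-j}},\qquad s_j:=\frac1{4R\sqrt{\phi_{j-1}}} .
\]
The sequence $\phi_j$ is nondecreasing, with $\phi_0=1$ and $\phi_j=v\sqrt{\phi_{j-1}}$. We claim that $\mathcal I_j\le m^3\phi_j$ for $0\le j\le R$. Suppose that this holds for all indices below $j$. By Lemma~\ref{lem:rec}, each of the first $j$ increments is at most
\[
\frac{C_1R^2N}{m^2}\cdot5Rm^3\sqrt{\phi_{j-1}}\le\frac{m^3\phi_j}R ,
\]
and the claim follows.

Lemma~\ref{lem:need} now gives $v^{2-2^{1-R}}>(m/\xi)^2>1$. Hence $5C_1R^4N/m^2>(m/\xi)^{\alpha_R}$. Since $\xi=C_0\eps$ and $\alpha_R\le2$,
\[
N\ge\frac{m^2(m/\eps)^{\alpha_R}}{C\,R^4}.
\]
Theorem~\ref{thm:main}(iii) with $k=1$ supplies the other term of $\Phi_R$.
\end{proof}

\end{document}
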